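# Matroid Median in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the matroid median problem, we are given a metric on $n$ points and a matroid of rank $k$ on them, and we open an independent set of centers so as to minimize the total distance from the points to their nearest centers. Krishnaswamy et al. [SODA 2011] gave a 16-approximation, and the best published ratio is 7.081. Both algorithms solve a linear program with about $n^2$ variables and exponentially many constraints.

For every matroid and every fixed $\epsilon>0$, we give a randomized algorithm that finds a $(3+\epsilon)$-approximation with high probability in $\tilde O(nk)$ time. Here a distance lookup or an independence query counts as one step. Up to logarithmic factors, this much time is needed already for $k$-median. The algorithm is an ascending auction and solves no linear program. A deterministic version takes $\tilde O(n^2)$ time and is within $3+\epsilon$ of the natural LP relaxation. Both results extend to the problem with penalties.

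## 1 Introduction

The $k$-median problem asks for $k$ centers in an $n$-point metric space that minimize the total distance from the points to their nearest centers. It admits constant-factor approximations in $\tilde O(nk)$ time, and $\Omega(nk)$ time is necessary even with randomization, for $k$ up to a constant fraction of $n$ [16].

Hajiaghayi et al. [7] considered two types of centers with a separate budget for each. Krishnaswamy, Kumar, Nagarajan, Sabharwal and Saha [13] went further and required the centers to be independent in an arbitrary matroid. Their main theorem is a 16-approximation for this *Matroid Median* problem, obtained by LP rounding. The later improvements [4, 18, 14] also begin by solving the LP, which has quadratically many variables even when the rank is small.

We show that, in the oracle model, an arbitrary matroid constraint can be handled within the optimal time bound for $k$-median, and with a ratio well below the published ones.

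### 1.1 Our Results and Techniques

We count distance lookups, independence queries and arithmetic operations at unit cost. For a matroid of rank $k$ we obtain the following (Theorem 3.1).

- A randomized algorithm runs in $\tilde O(nk/\epsilon^4)$ time. It always returns an independent set, whose cost is at most $3+\epsilon$ times the optimum with probability at least $1-1/n$.
- A deterministic algorithm runs in $\tilde O(n^2/\epsilon^3)$ time, which is nearly linear in the size of the distance matrix. Its cost is at most $3+\epsilon$ times the LP optimum.

For partition matroids, which model the server types of [7, 13], no oracle is needed.

The algorithm lets clients bid for centers. Buying a center may evict another one, and the resulting prices never fall. Two ideas make this both accurate and fast.

- Each center has a radius determined by its price alone. The radii give every client a budget that can only grow, and clients never pay more than about this budget, whatever evictions occur. This yields the factor 3.
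- There may be about $k^2$ purchases, so we cannot examine all centers at each one. We delegate repeated bidding to *agents*, each confined to a small ball. The balls are disjoint, and movement within them is negligible for every client. After sampling the clients, only $\tilde O(k)$ agents are ever created.

We then treat *Matroid Median with Penalties*, where a client may pay an individual penalty instead of connecting. We obtain the same ratio and running times (Theorem 4.1). The earlier ratios were 360 [13] and 24 [18].

Our main contribution is the running time, and we do not claim that 3 is the best ratio achievable in polynomial time. We do not reach the lower bound of 2 on the LP's integrality gap, nor the best ratios for $k$-median.

### 1.2 Related Work

Charikar and Li [4] improved the ratio of [13] to 9, Swamy [18] to 8, and Krishnaswamy, Li and Sandeep [14] to 7.081. With time exponential in the rank, $1+2/e+\epsilon$ is achievable [9]. For $k$-median, the ratio $2+\epsilon$ was obtained in [5], and a recent preprint [17] gives $1+2/e+\epsilon$.

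Several of our ingredients come from earlier work.

- The radii are a rescaled form of those of Mettu and Plaxton [15].
- The accounting of payments follows the primal-dual and greedy algorithms of [12, 11].
- Bidding in small increments goes back to Bertsekas [1], and auctions for matroid intersection appear in [2, 8].
- Evicting the lightest element of a circuit is a standard rule in streaming algorithms [3].
- Our client sampling combines successive sampling [10, 16] with the coreset argument of Feldman and Langberg [6].

What we add is an analysis of the radii that survives evictions, together with the agents and their amortization.

## 2 Preliminaries

The input is a metric space $(V,d)$ with $|V|=n$ and a matroid $\mathcal M$ on $V$, with rank function $r$ and rank $k\ge1$. Let $F$ be the set of non-loops, which we call *centers*. Both $F$ and $k$ can be found with $O(n)$ queries.

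We also use weighted instances. These have $m$ clients $C\subseteq V$ with weights $w_j>0$, and
$$\mathrm{cost}(S)=\sum_{j\in C}w_j\,d(j,S).$$
The original problem has $C=V$ and unit weights. Let $\mathsf{Opt}$ be the least cost of an independent set. Write $W=\sum_jw_j$, $\Lambda=W/w_{\min}$ and $t^+=\max(t,0)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $\Lambda$ and $1/\epsilon$. For the instances we use, $\Lambda$ is polynomial in $n/\epsilon$.

### 2.1 An LP Relaxation for MatroidMedian

The following relaxation from [13] is used only in the analysis.
$$\begin{aligned}\text{minimize }&\sum_{j\in C}\sum_{i\in F}w_j\,d(i,j)\,x_{ij}&&(\mathsf{LP}_1)\\ \text{subject to }&\sum_{i\in F}x_{ij}=1&&\forall j\in C\\ &0\le x_{ij}\le y_i&&\forall i\in F,\ j\in C\\ &y(X)\le r(X)&&\forall X\subseteq F\end{aligned}$$
Fix an optimal solution $(x,y)$, of value $\mathsf{LPOpt}\le\mathsf{Opt}$.

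### 2.2 Prices on a Matroid

Fix an increment $\eta>0$. We maintain an independent set $S$, initially empty. Each $s\in S$ carries a *bid* $b_s$, a positive multiple of $\eta$. Let $b(S)$ be the sum of the bids, and for $t>0$ let $S_t=\{s\in S:b_s\ge t\}$.

The *price* $p_i$ of a center $i$ is the largest $t$ with $i\in\mathrm{span}(S_t)$, or $0$ if there is none. Thus $p_s=b_s$ for $s\in S$. If $i\notin S$ and $S+i$ contains a circuit, then $p_i$ is the smallest bid on that circuit.

To *buy* $i\in F\setminus S$ for $b\ge p_i+\eta$, we add $i$ to $S$ with bid $b$. If this creates a circuit, we *evict* an element of the circuit whose bid is $p_i$.

**Lemma 2.1.** *A purchase keeps $S$ independent and lowers no price. At all times, $\sum_iy_ip_i\le b(S)$.*

*Proof.* Independence is clear. If nothing is evicted, or if $t>p_i$, then $S_t$ loses no element. Otherwise the circuit lies in $S_t+i$, so the exchange leaves $\mathrm{span}(S_t)$ unchanged. Hence no price falls. Finally,
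$$\sum_iy_ip_i=\int_0^\infty y(\mathrm{span}(S_t))\,dt\le\int_0^\infty|S_t|\,dt=b(S).\qquad\blacksquare$$

We keep $S$ sorted by decreasing bid. For $i\notin S$, a binary search for the shortest prefix that spans $i$ finds both $p_i$ and the element to evict, using $O(\log(k+1))$ queries. Each query is specified by a prefix of this list and one more element. In a partition matroid, $p_i$ is the smallest bid in the part of $i$ if that part is full, and $0$ otherwise.

## 3 The Auction Algorithm for MatroidMedian

Fix $0<\epsilon\le1/20$. The first stage reduces the number of clients, and is skipped by the deterministic algorithm. The second stage runs the auction.

### 3.1 Stage I: Sparsifying the Clients

**Lemma 3.1.** *In $\tilde O(nk+k/\epsilon^2)$ time one can sample a weighted client set with $m=\tilde O(k/\epsilon^2)$ and $\Lambda=\mathrm{poly}(n/\epsilon)$. With probability at least $1-1/n$, it preserves the cost of every nonempty set of at most $k$ points within a factor $1\pm\epsilon$.*

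The proof is in Appendix A. From now on we work with a weighted instance.

### 3.2 Stage II: The Auction

The auction receives a guess $G>0$ for the optimum and uses $\eta=\epsilon G/k$. It may *abort*, which will certify that $\mathsf{LPOpt}>G$. It aborts at the outset if $\sum_jw_j\,d(j,F)>G$.

**Step (i): Radii and budgets.** The *radius* $R_i$ of a center $i$ is the unique solution of
$$\sum_{j\in C}w_j\,(R_i-2d(i,j))^+=p_i+\eta.\tag{3.1}$$
The *budget* of a point $v$ is
$$\varphi(v)=\min_{i\in F}\big(R_i+d(v,i)\big).$$
Let $\delta_i=d(i,C)$. Lemma 2.1 and (3.1) give the following.

**Observation 3.1.** *Radii and budgets never decrease. Moreover, $R_i>2\delta_i$ and $R_i\ge\eta/W$.*

**Remark:** If speed were no concern, we would repeatedly pick a client with $d(j,S)>\varphi(j)$ and buy a center $i$ attaining $\varphi(j)$, for $p_i+\eta$. Steps (ii) and (iii) imitate this rule while rarely computing a budget.

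**Step (ii): Agents.** An agent $A$ has an *anchor* $z\in F$ and a *level* $L>0$, both fixed when it is created. Its *zone* is $\{i\in F:d(z,i)\le\epsilon L\}$. The *key* of a center $i$ for $A$ is
$$\kappa_A(i)=R_i+(1+\epsilon)\,d(z,i).$$
An agent is *live* until it retires, and it holds at most one center of $S$. An agent that holds nothing executes the following procedure.

$\mathrm{Bid}(A)$:

1. Choose a center $i$ of minimum key in the zone. On the agent's first call choose $i=z$.
2. If $\kappa_A(i)>(1+\epsilon^2)L$, retire $A$ and stop.
3. Let $b$ be $(1+\epsilon\delta_i/R_i)(p_i+\eta)$, rounded down to a multiple of $\eta$. If $b>4G$, abort.
4. Buy $i$ for $b$, and let $A$ hold it. If this evicts a center held by $A'$, execute $\mathrm{Bid}(A')$.

**Step (iii): Scanning clients.** Each client stores a lower bound $\ell_j$ on its budget, initially $0$. Let $N_j$ be its distance to the nearest anchor of a live agent, or $\infty$ if there is none. While some client has $N_j>(1+10\epsilon)\ell_j$, we *scan* it:

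1. Compute $\varphi(j)$ and a center $z$ attaining it. Set $\ell_j\leftarrow\varphi(j)$.
2. If $N_j>(1+8\epsilon)\varphi(j)$, create an agent $A$ with anchor $z$ and level $L=R_z$, and execute $\mathrm{Bid}(A)$.

When no such client remains, we return $S$. Between scans, every live agent holds a center.

**Claim 3.1.** *When an agent with anchor $z$ and level $L$ is created, every other live anchor is at distance more than $(1+8\epsilon)L$ from $z$. From then on,*
$$L\le R_i+d(z,i)\qquad\forall i\in F.\tag{3.2}$$

*Proof.* Let $j$ be the scanned client, so that $\varphi(j)=L+d(j,z)$. Every other live anchor is at distance at least $N_j-d(j,z)>(1+8\epsilon)L$ from $z$. Also $L+d(j,z)\le R_i+d(j,i)$, which gives (3.2) by the triangle inequality. It stays true because radii only grow. ∎

In particular, $z$ does have minimum key on the first call.

**Claim 3.2.** *Suppose $A'$, of level $L'$, is created while $A$ is live. For all $s$ in the zone of $A$ and $s'$ in the zone of $A'$,*
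$$(1+\epsilon)L'\le(1-2\epsilon)\,d(s,s').$$

*Proof.* Let $L$ be the level of $A$, and let $\Delta$ be the distance between the anchors. Claim 3.1 gives $\Delta>(1+8\epsilon)L'$ and $L\le L'+\Delta$. Hence
$$d(s,s')\ge\Delta-\epsilon L-\epsilon L'\ge(1-\epsilon)\Delta-2\epsilon L'\ge(1+4\epsilon)L'.$$
Finally, $(1-2\epsilon)(1+4\epsilon)\ge1+\epsilon$. ∎

So the zones of live agents are disjoint, and an agent never bids for a center already in $S$. Since also $b\ge p_i+\eta$, every purchase is legal.

When an agent bids for $s$ in line 3, we record the current radius of $s$ as $\rho_s$.

**Claim 3.3.** *Let $A$ have level $L$.*

*(a) If $A$ bids for $s$, then $\rho_s+\epsilon\delta_s\le(1+\epsilon)L$.*

*(b) If $A$ bids for $s$, then $\rho_s\le R_o+(1+\epsilon)d(s,o)$ for all $o\in F$, at that time and later.*

*(c) From the time $A$ retires, $\kappa_A(o)>(1+\epsilon^2)L$ for all $o\in F$.*

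*Proof.* By (3.2), a center $o$ outside the zone has key at least $L+\epsilon\,d(z,o)>(1+\epsilon^2)L$. This proves (c). It also shows that a center $s$ that is bid for has minimum key in all of $F$, so (b) follows from the triangle inequality. For (a), use $\rho_s\le(1+\epsilon^2)L$ and $\delta_s<\rho_s/2$. ∎

### 3.3 Bounding the Cost

Define the *share* of client $j$ in a bid for $s$ as
$$c_{js}=(1+\epsilon\delta_s/\rho_s)\,(\rho_s-2d(j,s))^+.$$
By (3.1), the bid is at most $\sum_jw_jc_{js}$. Moreover,
$$c_{js}>0\ \Longrightarrow\ c_{js}\le\rho_s+\epsilon\delta_s-2d(j,s).\tag{3.3}$$
A client may have shares in many centers. The next lemma shows that they telescope.

**Lemma 3.2.** *At any time, let $T$ be $S$, or $S$ together with the center currently being bid for. If client $j$ has a positive share in some center of $T$, then for every $o\in F$,*
$$\sum_{s\in T}c_{js}+(1-2\epsilon)\,d(j,T)\le R_o+(1+\epsilon)\,d(j,o).$$

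*Proof.* Let $s_1,\dots,s_q$ be the centers of $T$ in which $j$ has a positive share. They belong to distinct live agents, and we list them in the order in which those agents were created. Put $e_t=d(j,s_t)$ and $a=d(j,o)$.

By (3.3), Claim 3.3(b) and $\delta_{s_1}\le e_1$,
$$c_{js_1}\le R_o+(1+\epsilon)(a+e_1)+\epsilon e_1-2e_1=R_o+(1+\epsilon)a-(1-2\epsilon)e_1.$$
For $t\ge2$, inequality (3.3), Claim 3.3(a) and Claim 3.2 give
$$c_{js_t}\le(1-2\epsilon)(e_{t-1}+e_t)-2e_t\le(1-2\epsilon)(e_{t-1}-e_t).$$
The shares therefore sum to at most $R_o+(1+\epsilon)a-(1-2\epsilon)e_q$, and $d(j,T)\le e_q$. ∎

We now compare the right-hand side with the LP. We have
$$R_o+(1+\epsilon)d(j,o)\le(R_o-2d(j,o))^++(3+\epsilon)d(j,o).$$
Using $x_{oj}\le y_o$, then (3.1), and then Lemma 2.1 with $y(F)\le k$, we get at all times
$$\begin{aligned}\sum_{j,o}w_jx_{oj}\big(R_o+(1+\epsilon)d(j,o)\big)&\le\sum_oy_o(p_o+\eta)+(3+\epsilon)\mathsf{LPOpt}\\&\le b(S)+\epsilon G+(3+\epsilon)\mathsf{LPOpt}.\end{aligned}\tag{3.4}$$

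**Lemma 3.3.** *If the auction aborts, then $\mathsf{LPOpt}>G$. If it returns $S$, then*
$$(1-13\epsilon)\,\mathrm{cost}(S)\le(3+\epsilon)\mathsf{LPOpt}+\epsilon G.$$

*Proof.* An abort at the outset is justified because $\mathsf{LPOpt}\ge\sum_jw_jd(j,F)$.

Next consider a bid $b$ for a center $i$, and let $T=S+i$. For all $j$ and $o$ we have $\sum_{s\in T}c_{js}\le R_o+(1+\epsilon)d(j,o)$, either by Lemma 3.2 or because the left side is zero. Multiply by $w_jx_{oj}$, sum, and apply (3.4):
$$b(S)+b\le b(S)+\epsilon G+(3+\epsilon)\mathsf{LPOpt}.$$
So $b>4G$ implies $\mathsf{LPOpt}>G$.

Now suppose that $S$ is returned. We claim that for all $j$ and $o$,
$$\sum_{s\in S}c_{js}+(1-13\epsilon)\,d(j,S)\le R_o+(1+\epsilon)d(j,o).\tag{3.5}$$
Lemma 3.2 covers the clients with a positive share. For any other client, $N_j\le(1+10\epsilon)\varphi(j)$, since the loop has ended. The agent with the nearest anchor holds a center in its zone, and by (3.2) its level is at most $\varphi(j)+N_j$. Hence
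$$d(j,S)\le N_j+\epsilon(\varphi(j)+N_j)\le(1+13\epsilon)\varphi(j).$$
As $\varphi(j)\le R_o+d(j,o)$, this proves (3.5).

Multiply (3.5) by $w_jx_{oj}$ and sum. The left side is at least $b(S)+(1-13\epsilon)\mathrm{cost}(S)$, and the right side is bounded by (3.4). The terms $b(S)$ cancel. ∎

### 3.4 Bounding the Running Time

Suppose the auction passes its initial test. Prices never exceed $4G$, so $p_i+\eta\le5G$. If $i$ is the center nearest to client $j$, then $w_jd(i,j)\le G$ by that test, and $w_j(R_i-2d(i,j))\le5G$ by (3.1). Hence $\varphi(j)\le8G/w_j$.

All client budgets and all levels therefore lie in $[\eta/W,\ 8G/w_{\min}]$. The ratio of the endpoints is $\Gamma=8k\Lambda/\epsilon$.

**Lemma 3.4.** *The auction creates $O\big((m/\epsilon^2+k/\epsilon^3)\log\Gamma\big)$ agents, and the number of scans obeys the same bound.*

*Proof.* Call an agent with anchor $z$ and level $L$ *remote* if $\delta_z\ge\epsilon^2L/8$.

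*Remote agents.* Consider $\Psi=\sum_{s\in S}\ln(1+b_s/\eta)$, which is at most $k\ln(1+4k/\epsilon)$. Buying $i$ for $b$ increases $\Psi$ by $\ln\frac{b+\eta}{p_i+\eta}>0$. The first bid of a remote agent is for its anchor $z$, and satisfies
$$b+\eta>(1+\epsilon^3/8)(p_z+\eta).$$
Unless it causes an abort, this bid raises $\Psi$ by $\Omega(\epsilon^3)$. So there are $O(k\epsilon^{-3}\log\Gamma)$ remote agents.

*Other agents.* Assign each of them to a client within distance $\epsilon^2L/8$ of its anchor. Suppose that $A$ and a later agent $A'$, of levels $L$ and $L'$, are assigned to the same client. Their anchors are at distance $\Delta\le\epsilon^2(L+L')/8$.

By (3.2), $L\le L'+\Delta$. Hence $L\le2L'$ and $\Delta<L'$. By Claim 3.1, $A$ must have retired before $A'$ was created. Applying Claim 3.3(c) to the anchor of $A'$ gives
$$(1+\epsilon^2)L<L'+(1+\epsilon)\Delta\le L'+\tfrac{\epsilon^2}{4}(L+L').$$
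Thus $L'\ge(1+\epsilon^2/3)L$, and each client is assigned $O(\epsilon^{-2}\log\Gamma)$ agents.

*Scans.* A scan of $j$ that creates no agent multiplies $\ell_j$ by more than $\frac{1+10\epsilon}{1+8\epsilon}\ge1+\epsilon$. After its first scan, $\ell_j\ge\eta/W$. So each client has $O(\epsilon^{-1}\log\Gamma)$ such scans. ∎

**Lemma 3.5.** *The auction can be run in $\tilde O(nm/\epsilon^2+nk/\epsilon^3)$ time.*

*Proof.* For every center, sort the clients by distance and store prefix sums. This takes $\tilde O(nm)$ time. Afterwards any price or radius can be computed in $\tilde O(1)$ time.

Each client keeps its distances to the live anchors in a search tree. A creation or retirement then costs $\tilde O(m)$, as does finding a client to scan. A scan computes all radii in $\tilde O(n)$ time. Since $m\le n$, Lemma 3.4 bounds all of this work as claimed.

It remains to implement line 1 of Bid. Each agent keeps its zone in a heap, ordered by the keys at the prices it last saw. The heap is built from current prices when the agent is created. To find a minimum, the agent recomputes the price of the top element. If the price has changed, it updates that key and repeats. Otherwise the top element is a true minimum, because stored keys are lower bounds.

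Each update of center $i$ reveals a rise of at least $\eta$ in $p_i$. At any time $i$ lies in at most one live zone, so different updates reveal different rises. There are thus at most $4G/\eta=4k/\epsilon$ updates per center, and $4nk/\epsilon$ in total.

Finally, each purchase raises $b(S)\le4Gk$ by at least $\eta$, so there are at most $4k^2/\epsilon$ purchases. Every other call to Bid ends in a retirement or an abort. ∎

**Choosing the guess.** Let $\mathcal G$ consist of the numbers $2^tw_{\min}d(i,j)$, where $i\in F$, $j\in C$, $d(i,j)>0$ and $0\le t\le\lceil\log_2\Lambda\rceil$. If $\mathcal G$ is empty, any single center is optimal. Otherwise we sort $\mathcal G$ in $\tilde O(nm)$ time.

If $D$ is the largest connection distance in an optimal solution, then $w_{\min}D\le\mathsf{Opt}\le WD$. So when $\mathsf{Opt}>0$, the set $\mathcal G$ meets $[\mathsf{Opt},2\mathsf{Opt}]$. The largest guess is at least $\mathsf{Opt}$ and does not abort.

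Binary search finds a guess $G$ that returns a set $S$, and that is either the smallest guess or has an aborting predecessor. This does not require the outcomes to be monotone in $G$. Assume $\mathrm{cost}(S)>0$, as otherwise we are done.

- If $G$ is the smallest guess, then $G\le\mathrm{cost}(S)$.
- If the predecessor aborts, it is below $\mathsf{Opt}$, so $G\le2\mathsf{Opt}\le2\,\mathrm{cost}(S)$.

In both cases, Lemma 3.3 gives
$$(1-15\epsilon)\,\mathrm{cost}(S)\le(3+\epsilon)\mathsf{LPOpt}.$$
We apply this either to the original instance or to the instance from Lemma 3.1, and rescale $\epsilon$ by a constant.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$, MatroidMedian on $n$ points with any matroid of rank $k$ has the following algorithms, with distance lookups, independence queries and arithmetic at unit cost.*

*(i) A deterministic algorithm returns an independent set of cost at most $(3+\epsilon)\mathsf{LPOpt}$ in $\tilde O(n^2/\epsilon^3)$ time.*

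*(ii) A randomized algorithm returns an independent set in $\tilde O(nk/\epsilon^4)$ time. With probability at least $1-1/n$, its cost is at most $(3+\epsilon)\mathsf{Opt}$.*

## 4 MatroidMedian with Penalties

Each client now has a finite penalty $\pi_j\ge0$, and
$$\mathrm{cost}(S)=\sum_jw_j\min\{d(j,S),\pi_j\}.$$
The relaxation gains variables $h_j\ge0$ with $\sum_ix_{ij}+h_j=1$, and the term $\sum_jw_j\pi_jh_j$ in its objective. Appendix A proves Lemma 3.1 for this cost as well.

### 4.1 Changes to the Auction

Define
$$g_{ij}(R)=\big(\min\{R-d(i,j),\pi_j\}-d(i,j)\big)^+.$$
We make three changes.

1. The radius $R_i$ is the least $R$ with $\sum_jw_jg_{ij}(R)=p_i+\eta$, or $\infty$ if there is none. Shares become $c_{js}=(1+\epsilon\delta_s/\rho_s)\,g_{sj}(\rho_s)$.
2. Both tests in Step (iii) use $\min\{N_j,\pi_j\}$ in place of $N_j$. The initial test uses $\min\{d(j,F),\pi_j\}$ in place of $d(j,F)$.
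3. The set $\mathcal G$ is formed from the positive penalties as well as the positive distances.

An agent is created only when $\varphi(j)$ is finite and $N_j>(1+8\epsilon)\varphi(j)$. Observation 3.1, Claims 3.1–3.3 and inequality (3.3) therefore hold with the same proofs.

### 4.2 Cost and Running Time

Write $a=d(j,o)$ and $M_{jo}=\min\{\pi_j,\ R_o+(1+\epsilon)a\}$. In the proof of Lemma 3.2, the first share now also satisfies $c_{js_1}\le\pi_j-e_1+\epsilon e_1$. So that lemma holds with $M_{jo}$ as its right-hand side.

Consider a client with no positive share at termination. If $N_j\le\pi_j$, the earlier argument gives $d(j,S)\le(1+13\epsilon)\varphi(j)$. Otherwise $\pi_j\le(1+10\epsilon)\varphi(j)$. Hence every client satisfies
$$\sum_{s\in S}c_{js}+(1-13\epsilon)\min\{d(j,S),\pi_j\}\le M_{jo}\qquad\forall o\in F.$$

We have both $M_{jo}\le g_{oj}(R_o)+(3+\epsilon)a$ and $M_{jo}\le\pi_j$. Moreover $\sum_jw_jg_{oj}(R_o)\le p_o+\eta$, even when $R_o=\infty$. Weight the first bound by $w_jx_{oj}$ and the second by $w_jh_j$. The total is at most the right-hand side of (3.4), so Lemma 3.3 follows as before.

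For the running time we must check the upper bound $8G/w_{\min}$ used in Lemma 3.4.

- Suppose $\pi_j\le8G/w_j$. Then $\ell_j<\pi_j$ before each scan of $j$, and any agent created by that scan has level below $\pi_j$.
- Suppose $\pi_j>8G/w_j$. The initial test gives a center $i$ with $d(i,j)\le G/w_j$. Then $w_jg_{ij}(7G/w_j)\ge5G$, so $R_i\le7G/w_j$ and $\varphi(j)\le8G/w_j$.

So Lemma 3.4 still holds. The function $\sum_jw_jg_{ij}$ is piecewise linear with at most $2m$ breakpoints, so radii are again computable in $\tilde O(1)$ time after sorting. The search for $G$ is unchanged, with $D$ now the largest value of $\min\{d(j,O),\pi_j\}$ for an optimal solution $O$.

**Theorem 4.1.** *In the same model, both parts of Theorem 3.1 hold for MatroidMedian with arbitrary nonnegative penalties, where $\mathsf{LPOpt}$ and $\mathsf{Opt}$ refer to the penalty problem.*

## A Proof of Lemma 3.1

We treat both problems together by allowing $\pi_j=\infty$, and assume $n\ge2$. Let $f_j(S)=\min\{d(j,S),\pi_j\}$ and $f(S)=\sum_{j\in V}f_j(S)$. Let $O$ minimize $f$ over nonempty sets of at most $k$ points, ignoring the matroid, and put $K=f(O)$.

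**A rough clustering.** Start with $U=V$, and repeat the following until $U$ is empty.

1. Sample $\lceil16k\ln n\rceil$ points of $U$ independently and uniformly.
2. For $j\in U$, let $a(j)$ be the nearest sampled point, and let $u_j=\min\{d(j,a(j)),\pi_j\}$.
3. Remove from $U$ the $\lceil|U|/2\rceil$ points with the smallest $u_j$, fixing their $a(j)$ and $u_j$.

This takes $\tilde O(nk)$ time. In any round, at least $3|U|/4$ points of $U$ have $f_j(O)\le4K/|U|$. Among these, group the points with $\pi_j>4K/|U|$ by their nearest point of $O$. Groups of size below $|U|/(4k)$ contain fewer than $|U|/4$ points in total. Every other group is sampled with probability at least $1-n^{-4}$.

If all the large groups are sampled, at least half of $U$ has $u_j\le8K/|U|$, and the removed points contribute at most $8K$. So, with probability at least $1-1/(2n)$,
$$Q:=\sum_ju_j\le\alpha K,\qquad\text{where }\alpha=8(\log_2n+1).$$

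**Sampling.** The map $a$ partitions $V$ into $h=O(k\log^2n)$ clusters. Order each cluster by nonincreasing penalty, and let $\nu_j$ be the position of $j$ in its cluster. Let $H=\sum_{t\le n}1/t$. Choose a probability distribution $q$ on $V$ with
$$q_j\ge\frac{u_j}{2Q}\qquad\text{and}\qquad q_j\ge\frac1{2hH\nu_j},$$
omitting the first condition if $Q=0$. This is possible because each family of lower bounds sums to at most $1/2$.

Put $\zeta=\epsilon/(2\alpha+1)$. Draw $\tau=\Theta(\zeta^{-2}(k+hH)\log n)$ independent samples from $q$. Each draw of $j$ adds $1/(\tau q_j)$ to $w_j$, and a sampled client keeps its penalty. Then $m\le\tau=\tilde O(k/\epsilon^2)$ and $\Lambda\le2hHn\tau$.

**Accuracy.** Write $f_j(S)=f'_j(S)+f''_j(S)$, where $f'_j(S)=\min\{d(a(j),S),\pi_j\}$. Then $|f''_j(S)|\le u_j$, so $|f''_j(S)|/q_j\le2Q$. By Hoeffding's inequality, the sample estimates $\sum_jf''_j(S)$ within $\zeta Q$, except with probability $2e^{-\tau\zeta^2/8}$.

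Next consider the first $\nu$ points of a cluster. Each has $1/q_j\le2hH\nu$. By the Chernoff bound, their total sampled weight is $(1\pm\zeta)\nu$, except with probability $2e^{-\tau\zeta^2/(6hH)}$.

There are at most $(n+1)^k$ sets $S$ and $n$ prefixes. With a suitable constant in $\tau$, all these estimates hold simultaneously with probability at least $1-1/(2n)$.

For the cluster $V_a$ of a sampled point $a$,
$$\sum_{j\in V_a}f'_j(S)=\int_0^{d(a,S)}|\{j\in V_a:\pi_j>t\}|\,dt.$$
Each set in the integral is a prefix of the cluster. So the sample estimates $\sum_jf'_j(S)\le f(S)+Q$ within a factor $1\pm\zeta$. Since $Q\le\alpha K\le\alpha f(S)$, the total error is at most
$$\zeta\,(f(S)+2Q)\le\zeta\,(2\alpha+1)f(S)=\epsilon f(S).$$
When the penalties are finite, the same argument covers $S=\emptyset$. ∎
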